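# The Cost of Privacy in Sparse Generalized Linear Models: Sharp Rates in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an $(\varepsilon,\delta)$-differentially private estimator of an $s$-sparse parameter in a $d$-dimensional generalized linear model (GLM) with sub-Gaussian design. It runs in time polynomial in $n$, $d$ and $1/\delta$. Its mean squared error is $O(s\log d/n+s^2/(n\varepsilon)^2)$ once $s$ and $n/s$ exceed fixed powers of $\log(nd/\delta)$. This removes every logarithmic factor from the privacy term in the bound of Cai, Wang and Zhang, and is minimax optimal up to a constant when $s\le d^{1-\gamma}$ and $\delta=n^{-\alpha}$, $\alpha>1$. In low dimensions we attain the optimal rate $d/n+d^2/(n\varepsilon)^2$ with no sample size condition. The main ingredient is a private screening procedure built from a hierarchy of log-partition penalties with summable sensitivities.

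## 1 Introduction

Regression models are often fitted to confidential records, and differential privacy [11] limits what the fitted model reveals about any one of them. The resulting loss of accuracy can be measured by comparing minimax risks with and without the privacy constraint. A further question is whether the private minimax risk can be attained by an efficient algorithm.

Cai, Wang and Zhang [6] studied these questions for GLMs. Their Theorems 1 and 3 show that noisy gradient descent and noisy iterative hard thresholding have squared errors of order

$$
\frac dn+\frac{d^2\log(1/\delta)\log^3n}{n^2\varepsilon^2}
\qquad\text{and}\qquad
\frac{s\log d}{n}+\frac{(s\log d)^2\log(1/\delta)\log^3n}{n^2\varepsilon^2}\tag{1.1}
$$

in the low-dimensional and sparse settings. They left the logarithmic gap to their lower bounds open. In this paper we show that a polynomial-time estimator can avoid all the logarithms in the privacy terms of (1.1).

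### 1.1 Our Contribution and Related Literature

**Sharp rates in polynomial time.** Let $L=\log(end/\delta)$. Our main result, Theorem 2, gives an estimator with running time $\mathrm{poly}(n,d,1/\delta)$ and

$$
\mathbb E\|\hat\beta-\beta^*\|^2\lesssim\frac{s\log(ed)}{n}+\frac{s^2}{n^2\varepsilon^2}\tag{1.2}
$$

whenever $n\ge s\log^{10}(ed)$ and $\max(s,n\varepsilon^2)\ge L^4$. Privacy holds for all data sets. The design distribution is unknown, and no minimum signal strength is assumed. When $\log d\asymp\log(1/\delta)\asymp\log n$, the privacy term improves on (1.1) by a factor $\log^6n$. Theorem 3 shows that it cannot be improved further.

The efficient estimators that we know from the literature lose at least logarithmic factors. This includes the 2026 revision of the score attack paper [7], which refines [6], and the linear regression estimators of [3, 5]. The robustness-based estimators of [4] are not efficient. For sparse Gaussian means under pure privacy, [8] obtains a privacy cost nearly linear in $s$ in polynomial time, but with about $s^2$ samples; see also [13]. Stability methods for support recovery [15, 25] replace $\log d$ by $\log(1/\delta)$ in the privacy cost, under a minimum signal condition.

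**Screening without logarithmic loss.** An exponential mechanism [21] with a linear score needs a slope of order $\log d$ to keep irrelevant coordinates out, and pays for this slope on every selected coordinate. We use a sequence of penalties with increasing slopes instead. Each penalty has to deal only with the few weak coordinates that survive the previous one, so the sensitivities form a convergent series. Rapidly decaying tails and multiscale corrections were used in a related spirit to answer counting queries [9, 14].

The implementation uses several existing ideas. Our sampler combines simulated tempering [20] with propose-test-release [10]. Regeneration at an atom was used for private sampling in [24], and Metropolis chains for private model selection in [23]. The mixing analysis rests on [1, 2, 22], and [18] also applies the trickle-down method to sparse models. The outer iteration combines the update of [17], hard thresholding [16] and geometric localization as in [12].

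### 1.2 Structure of the Paper

Section 2 sets up the problem. Section 3 gives the algorithms and their guarantees, and Section 4 the matching lower bound. Section 5 discusses limitations. The main results are proved in Section 6 and the supporting results in the Appendix.

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, and $1_U$ is the indicator vector of $U$. The vector $v_U$ equals $v$ on $U$ and zero elsewhere. Constants $c,C$, and those hidden in $\lesssim$, depend only on the exponential family and the number $K$ below.

## 2 Problem Formulation

### 2.1 Generalized Linear Models

We observe $n$ independent copies of $(y,x)\in\mathbb R\times\mathbb R^d$, where

$$
f_{\beta^*}(y\mid x)=h(y,\sigma)\exp\left(\frac{y\,x^\top\beta^*-\psi(x^\top\beta^*)}{c(\sigma)}\right).
$$

The family is known and fixed. For a known constant $K\ge1$, the parameter lies in $\Theta_s=\{\beta:\|\beta\|_0\le s,\ \|\beta\|\le K\}$, and we assume the following.

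- **(D)** $\mathbb E\exp(\langle x,u\rangle^2/K^2)\le2$ and $\mathbb E\langle x,u\rangle^2\ge K^{-2}$ for every unit vector $u$.
- **(G)** $\psi$ is finite on $\mathbb R$ and $0<\psi''\le K$.

Unlike [6], we require neither $x$ nor $\psi'$ to be bounded. Sub-Gaussianity is not among the conditions listed in [6], but it is a hypothesis of the restricted convexity result [19] used there. The bound on $\|\beta^*\|$ takes the place of their initialization condition.

### 2.2 Differential Privacy

**Definition 1** ([11]). An algorithm $M$ is $(\varepsilon,\delta)$-differentially private if
$$\mathbb P(M(Z)\in E)\le e^\varepsilon\,\mathbb P(M(Z')\in E)+\delta$$
for all measurable $E$ and all data sets $Z,Z'$ that differ in one record.

Throughout, $0<\varepsilon\le1$ and $0<\delta<1$. Running private algorithms adaptively on disjoint batches of records, and post-processing the results, preserves $(\varepsilon,\delta)$.

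### 2.3 The Cost of Privacy

The private minimax risk is $\mathfrak M_s=\inf_M\sup_{\beta^*\in\Theta_s}\mathbb E\|M-\beta^*\|^2$, with the infimum over $(\varepsilon,\delta)$-differentially private $M$. *Polynomial time* means expected time polynomial in $n$, $d$ and $1/\delta$ on every input. Real arithmetic, evaluation of fixed scalar functions, and uniform or Gaussian draws have unit cost.

## 3 Differentially Private Algorithms for GLMs

Our estimator is a projected gradient iteration, and its subroutines act on data of the following form. For $0<r\le1$, an *$r$-sample* consists of i.i.d. pairs $(\zeta_i,x_i)\in[-1,1]\times\mathbb R^d$ such that

$$
\mathbb E e^{\langle x,u\rangle^2}\le2\ \text{ for all unit }u,\qquad \mathbb E\big[\mathbb E(\zeta\mid x)^2\big]\le r^2 .
$$

Write $\mu=\mathbb E\zeta x$ and $\bar\mu=n^{-1}\sum_i\zeta_ix_i$. By Cauchy–Schwarz, $\|\mu\|\le r$. The privacy claims below hold for arbitrary pairs in $[-1,1]\times\mathbb R^d$.

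Fix a smooth odd function $\phi$ with $\phi(t)=t$ on $[-1,1]$, $0\le\phi'\le1$, and $\phi$ constant on $[2,\infty)$. Thus $|\phi|\le2$.

### 3.1 A Stable Annealing Subroutine

Our Markov chains will mix rapidly on typical data but possibly not on all data. We therefore run them inside a procedure that tests its own convergence in a stable way.

The input is a large integer $P$ and a finite graph $\mathcal X$ with root $o$ and degrees at most $P-2$. It also includes three functions on $\mathcal X$ that vanish at $o$:

- a *height* $\mathrm{ht}$ with values in $[0,1]$;
- a real *score* $f$;
- a *friction* $F$ with values in $[0,H]$, where $H=100\log P$.

For $0\le l\le P$ put $w_l(x)=\exp\{f(x)-(P-l)\mathrm{ht}(x)\}$.

Given positive numbers $p_0=1,p_1,\dots,p_t$, the *stage-$t$ walk* lives on $\mathcal X\times\{0,\dots,t\}$, with weights $W(x,l)=p_lw_l(x)$. Two states are adjacent if they have the same level and adjacent positions, or the same position and consecutive levels. The walk moves from $(x,l)$ to each adjacent $(x',l')$ with probability

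$$
P^{-1}e^{-F(x)-F(x')}\min\{1,W(x',l')/W(x,l)\},
$$

and otherwise stays put. It starts at $(o,0)$. Before each step it is killed with probability $\lambda/(1+\lambda)$, where $\lambda=P^{-20}$. An *excursion* is a walk stopped when it is killed or is at $(o,0)$ at a positive time. That return is not counted as a visit.

**Algorithm 1 (Annealing).**

1. For $t=0,\dots,P$, run $P^{60}$ stage-$t$ excursions.
   - Let $\hat m_t$ be the average number of visits to level $t$.
   - Let $\hat b_t$ be the average number of visits to states other than $(o,0)$, counting zero for excursions that return.
   - Put $A_t=(\hat b_t+P^{-7})/\hat m_t$. If $A_t\ge P^{-3}$, abort with output $(\hat\Phi,A,X)=(0,P^{-3},o)$. Otherwise set $p_{t+1}=p_t/\hat m_t$.
2. Put $\hat\Phi=-\log p_{P+1}$ and $A=\max_tA_t$.
3. With probability $1/(1+P^5A)$, run $P^{25}$ stage-$P$ walks until they are killed, and let $X$ be the position of the first that dies at level $P$. In all other cases let $X=o$. Output $(\hat\Phi,A,X)$.

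A distribution $\pi$ on a graph has *Poincaré constant* $C$ if, for all $\varphi$,
$$\mathrm{Var}_\pi\varphi\le C\sum_{\text{edges }\{x,x'\}}\min\{\pi(x),\pi(x')\}(\varphi(x)-\varphi(x'))^2 .$$

**Proposition 1.** *Let $P$ exceed a universal constant and let $1/P\le\kappa\le1/100$. Algorithm 1 takes at most $2P^{81}$ steps in expectation. Below, primes refer to a run with inputs $(f',F')$.*

*(a) Suppose $|F-F'|\le\kappa$ everywhere, and $|f-f'|\le\kappa$ wherever $F,F'<H$. Then $\mathbb P(X\in E)\le e^{50\kappa}\mathbb P(X'\in E)+1/P$ for all $E$.*

*(b) Suppose $F=F'=0$ and $|f-f'|\le\kappa$. Each run has an event of probability at least $1-e^{-P}$ on which it is called accurate. Any two accurate runs satisfy $|\log(A/A')|\le50\kappa$. If $A,A'<P^{-3}$, they also satisfy $|\hat\Phi-\hat\Phi'|\le2\kappa$.*

*(c) Let $(f,F)$ be random and independent of the algorithm's coins. Let $f^*$ be a fixed score, with weights $w_l^*$ and distributions $\pi_l\propto w_l^*$. Assume:*

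- *(U1) $\sum_xw_0^*(x)\le3$.*
- *(U2) Every $\pi_l$ has Poincaré constant $P$.*
- *(U3) For every $l$, if $x\sim\pi_l$ independently of $(f,F)$, then with probability at least $1-P^{-90}$ we have $F=0$ and $|f-f^*|\le P^{-90}$ at $x$ and all its neighbors.*

*Then the law of $X$ is within total variation $1/P$ of $\pi_P$. Moreover, with probability at least $1-1/P$, we have $A\le P^{-6}$ and $|\hat\Phi-\log\sum_xe^{f^*(x)}|\le1/P$.*

Proposition 1 is proved in Section A.1. The subroutines below take a failure probability $\xi\in(0,1)$ and an integer $P\ge(nd/(\delta\xi))^4$. They run in expected time $\mathrm{poly}(P)$.

### 3.2 The Classical Low-dimensional Setting

We first estimate $\mu$ to within a small multiple of $r$.

**Algorithm 2 (Private gradient).** Given a small $\gamma>0$, put $N=\lceil\gamma^{-3}(d+\log(10/\xi))\rceil$. Draw independent $u_1,\dots,u_N\sim N(0,I_d)$ and write $v(U)=N^{-1}\sum_{j\in U}u_j$. Run Algorithm 1 on the cube of subsets of $[N]$, with root $\emptyset$, height $|U|/N$, no friction, and score
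$$f(U)=\frac N{nr}\sum_{i=1}^n\zeta_i\,\phi\big(\gamma\langle x_i,v(U)\rangle\big).$$
Output the projection $\hat\mu$ of $4r\,v(X)/\gamma$ onto the ball of radius $r$.

**Proposition 2.** *For every $\eta>0$ there are $\gamma$ and $C_\eta$ such that the following holds. If*
$$n\ge C_\eta\big(d+\log(e/\xi)\big)\Big(\frac1{r^2}+\frac1{r\varepsilon}\Big),$$
*then Algorithm 2 is $(\varepsilon,\delta)$-differentially private. On an $r$-sample, $\|\hat\mu-\mu\|\le\eta r$ with probability at least $1-\xi$.*

To apply this to a GLM, let $\nu(u)=\mathbb E(\tanh y\mid x^\top\beta^*=u)$. This function is determined by the family. The *residual pairs at $\beta$* are
$$\Big(\frac{\tanh y_i-\nu(x_i^\top\beta)}{2K^3},\ \frac{x_i}K\Big).$$

**Lemma 1.** *There is a constant $\eta\in(0,1/4)$ with the following property. If $\|\beta\|\le K$ and $\|\beta-\beta^*\|\le\rho\le K$, the residual pairs at $\beta$ form a $\rho/(2K)$-sample. Its mean satisfies $2K\mu=\Sigma(\beta^*-\beta)$ for a symmetric matrix with $4\eta I\preceq\Sigma\preceq I$.*

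Proposition 2 and Lemma 1 are proved in Section A.3. From now on, $\eta$ in the algorithms is this constant.

**Algorithm 3 (Private generalized linear regression).** The inputs are $s$ and a target rate $\mathcal R$. Put $\rho_t=K(1-\eta)^t$, $s'=\min(d,\lceil s/\eta^2\rceil)$, $P=\lceil e^{12L}\rceil$ and $\beta^0=0$. For a large constant $C_0$, let $T$ be the largest nonnegative integer with $\rho_T^2\ge C_0\mathcal R$, or $0$ if there is none. For $t=0,\dots,T-1$, put $r=\rho_t/(2K)$ and $\xi_t=(1-\eta)^{3(T-t)}$, and do the following.

1. Choose a working set $S\subseteq[d]$.
2. Run Algorithm 2 on the coordinates in $S$, with failure probability $\xi_t/2$, to obtain $\hat\mu$.
3. Keep the $s'$ largest coordinates of $\beta^t+2K\hat\mu$ in magnitude, and project onto the ball of radius $K$. Call the result $\beta^{t+1}$.

Output $\hat\beta=\beta^T$. Every subroutine call uses the residual pairs at $\beta^t$ from a fresh batch of the size its guarantee requires.

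**Theorem 1.** *Assume (D) and (G). Take $s=d$, $S=[d]$ and $\mathcal R=d/n+d^2/(n\varepsilon)^2$. Then Algorithm 3 is $(\varepsilon,\delta)$-differentially private, runs in polynomial time, and satisfies*
$$\sup_{\beta^*\in\Theta_d}\mathbb E\|\hat\beta-\beta^*\|^2\lesssim\min\Big\{1,\ \frac dn+\frac{d^2}{n^2\varepsilon^2}\Big\}.$$

Theorem 1 is proved in Section 6.3.

### 3.3 The High-dimensional Sparse Setting

#### 3.3.1 The Multiscale Screening Algorithm

We now need a working set of size $O(s)$ that captures most large coordinates of $\mu$. Fix an integer $2\le k\le d$ and a large number $B$, and put $\tau=r/\sqrt k$. Let $\ell^*$ be the least integer with $2^{22\ell^*}\ge\log(ed)$. For $\ell\ge0$ define a slope, a threshold and a size by

$$
\theta_\ell=2B\cdot2^{23\ell},\qquad h_\ell=1+2^{2-\ell},\qquad q_\ell=\min\big\{k,\ \lceil2^{-50\ell}k+10^5\log P\rceil\big\}.
$$

Put $a_\ell=2^{-\ell}/B$ and $\kappa_\ell=\theta_\ell\sqrt{q_\ell}/(n\tau a_\ell)$. For $U\subseteq[d]$ let

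$$
g_\ell(U)=\theta_\ell h_\ell|U|-\kappa_\ell\sum_{i=1}^n\zeta_i\,\phi\Big(\frac{a_\ell\langle x_i,1_U\rangle}{\sqrt{q_\ell}}\Big).\tag{3.1}
$$

If $\phi$ were the identity, $\log\sum_{U\subseteq S}e^{g_\ell(U)}$ would equal $\sum_{j\in S}\log(1+e^{\theta_\ell(h_\ell-\bar\mu_j/\tau)})$. This quantity penalizes the members of $S$ that fall below the $\ell$th threshold.

**Algorithm 4 (Multiscale screening).** Add a set $o$ of $k$ dummy elements to $[d]$. Let $\mathcal X$ consist of the $k$-subsets of $[d]\cup o$, adjacent when they differ by one exchange. The root is $o$ and the height is $|S\cap[d]|/k$.

1. For $S\ne o$ and $0\le\ell\le\ell^*$, obtain $\hat\Phi_\ell(S)$ and $A_\ell(S)$ from an *inner* run of Algorithm 1. This run has parameter $P^{100}$ and uses the cube of subsets of $S\cap[d]$, with root $\emptyset$, height $|U|/k$, score $g_\ell$ and no friction. Put
$$
f(S)=B|S\cap[d]|-\sum_\ell\hat\Phi_\ell(S),\qquad F(S)=\min\Big\{H,\ \sum_\ell\log_+\big(P^{600}A_\ell(S)\big)\Big\}.
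$$
These values are computed when first needed and then stored.
2. Make an *outer* run of Algorithm 1 on $\mathcal X$, with parameter $P$, score $f$ and friction $F$. Output $X\cap[d]$.

**Proposition 3.** *Suppose $B\ge C\log(e/\xi)$ for a large universal constant $C$, and*
$$
n\ge B^4\left(\frac{k\log(ed)}{r^2}+\frac{k\log^{11/2}(ed)}{r}+\frac{k+\sqrt k\log^2P}{r\varepsilon}\right).\tag{3.2}
$$
*Then Algorithm 4 is $(\varepsilon,\delta)$-differentially private and outputs at most $k$ coordinates. On an $r$-sample, with probability at least $1-\xi$, it misses fewer than $k/B$ of the coordinates with $\mu_j\ge8r/\sqrt k$.*

Proposition 3 is proved in Section 6.2.

#### 3.3.2 Screening for Sparse GLMs

We specify Step 1 of Algorithm 3. Let $k_0$ be the least power of $4$ with $k_0\ge128s/\eta^2$. If $k_0>d$, take $S=[d]$.

Otherwise, for each $i\ge0$ with $k_i=4^{-i}k_0\ge4$, run Algorithm 4 twice, once with $\zeta$ and once with $-\zeta$. Use
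$$k=k_i,\qquad B=B_i=C\eta^{-2}(i+1)^2\log(e/\xi_t),\qquad \xi=\frac{\xi_t}{8(i+1)^2}.$$
Let $S$ be the union of $\mathrm{supp}(\beta^t)$ and all the outputs. Then $|S|\le s'+3k_0\lesssim s$.

**Theorem 2.** *Assume (D) and (G), and let*
$$
\mathcal R=\frac{s\log(ed)}n+\frac{s^2}{n^2\varepsilon^2}+\frac{sL^4}{n^2\varepsilon^2}+\frac{s^2\log^{11}(ed)}{n^2}.
$$
*With this working set, Algorithm 3 is $(\varepsilon,\delta)$-differentially private, runs in polynomial time, and satisfies*
$$\sup_{\beta^*\in\Theta_s}\mathbb E\|\hat\beta-\beta^*\|^2\lesssim\min\{1,\mathcal R\}.$$
*In particular, (1.2) holds if $n\ge s\log^{10}(ed)$ and $\max(s,n\varepsilon^2)\ge L^4$.*

Theorem 2 is proved in Section 6.3.

## 4 Privacy-constrained Minimax Lower Bounds

The next bound follows from the score attack of [6, 7], applied on a fixed support. Appendix B gives the proof for our parameter space.

**Theorem 3.** *Assume (D), (G) and $n\delta\log(e/\delta)\le1$. Then*
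$$\mathfrak M_s\gtrsim\min\Big\{1,\ \frac{s\log(ed/s)}n+\frac{s^2}{n^2\varepsilon^2}\Big\}.$$

**Corollary 1.** *Let $\delta=n^{-\alpha}$ for a fixed $\alpha>1$, and let $n$ be sufficiently large. An estimator running in time $\mathrm{poly}(n,d)$ attains $\mathfrak M_s$ up to a constant factor in each of the following cases:*

1. *$s=d$;*
2. *$s\le d^{1-\gamma}$ for a fixed $\gamma>0$, $n\ge s\log^{10}(ed)$ and $\max(s,n\varepsilon^2)\ge L^4$. Here the constant also depends on $\gamma$.*

Thus, on bounded parameter sets and in this range, the cost of privacy is $s^2/(n\varepsilon)^2$. This is smaller than the order $(s\log d)^2/(n\varepsilon)^2$ proposed in [6], whose Theorem 6 is formulated over unbounded sparse vectors. The revised sparse lower bound in [7] comes with its own condition on $\delta$.

## 5 Discussion

In the regimes of Corollary 1, requiring polynomial time changes the private minimax risk of a GLM by at most a constant factor.

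The result has three limitations. First, the constants and the degree of the polynomial are very large, so the algorithm is not practical. Second, the running time is polynomial in $1/\delta$, and the method does not cover pure privacy. Third, we do not prove that the last two terms of $\mathcal R$ in Theorem 2 are necessary. They matter only when $s$ or $n/s$ is at most polylogarithmic, and there (1.1) can be the better bound.

## 6 Proofs

### 6.1 Mixing and Concentration Tools

For a set function $g$, put $\Delta_jg(U)=g(U\cup\{j\})-g(U\setminus\{j\})$. Let $\nabla^2g(U)$ be the matrix $(\Delta_j\Delta_{j'}g(U))$. Its diagonal is zero, and it is unchanged when a linear function of $1_U$ is added to $g$. Let $[g]_k$ be the largest norm of a principal submatrix of $\nabla^2g(U)$ of order at most $3k$, over all $|U|\le k$.

**Fact 1** (Anari, Jain, Koehler, Pham and Vuong [2]). *There are universal constants $c_*,C$ such that the following holds. If $\|\nabla^2g(U)\|\le c_*$ for all subsets $U$ of a finite set, then $\pi\propto e^g$ has Poincaré constant $C$ on the cube.*

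This is their linear bound on the relaxation time of Glauber dynamics, written in our normalization. The next three lemmas are proved in Section A.2.

**Lemma 2.** *Let $g$ be defined on the subsets of $V$, and let $2\le k<|V|$. Suppose that for every $|T|=k-2$, each principal submatrix of $\nabla^2g(T)$ on at most $2k$ indices outside $T$ has norm at most $1/32$. Then $\pi\propto e^g$ on the $k$-subsets of $V$ has Poincaré constant $2$ for the exchange graph.*

**Lemma 3.** *Let $\Psi(S)=\log\sum_{U\subseteq S}e^{g(U)}$, and suppose $[g]_k$ is below a small universal constant. For $|T|\le k$, each principal submatrix of $\nabla^2\Psi(T)$ on at most $2k$ indices outside $T$ has norm at most $C[g]_k$.*

Put $\varrho(t)=t-\phi(t)$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[3/2,\infty)$.

**Lemma 4.** *Consider an $r$-sample. Let $\log(ek)\le q\le k\le d$, $0<a\le1/7$ and $k\log(ed/k)\le N\le nr^2$. Define*
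$$
R(U)=\chi(|U|/q)\sum_{i=1}^n\zeta_i\,\varrho\Big(\frac{a\langle x_i,1_U\rangle}{\sqrt q}\Big),\qquad \omega=nr\,e^{-c/a^2}+N .
$$
*For universal $c,C$, with probability at least $1-e^{-N}$,*
$$\max_U|R(U)|\le Ca\omega,\qquad [R]_k\le Ca\omega k/q^2 .$$

### 6.2 Proof of Proposition 3

We repeatedly use that $B$ exceeds any required universal constant.

**Step 1. Privacy.** Replacing one record changes $g_\ell$ by at most $4\kappa_\ell$. We have $\kappa_\ell=2B^22^{24\ell}\sqrt{q_\ell}/(n\tau)$ and $2^{24\ell^*}\le C\log^{12/11}(ed)$. Therefore (3.2) gives

$$
\sum_{\ell\le\ell^*}\kappa_\ell\le\frac{CB^2(\sqrt k+\log^2P)}{n\tau}\le\frac{C\varepsilon}{B^2}.
$$

We may imagine that all inner runs are made in advance. There are at most $e^P$ of them, so all are accurate with probability at least $1-e^{-P}$.

Fix accurate inner runs for each of two adjacent data sets. Apply Proposition 1(b) with $\kappa=4\kappa_\ell+P^{-100}$ and sum over $\ell$. This gives $|F-F'|\le\varepsilon/100$.

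If $F(S),F'(S)<H$, then every $A_\ell(S)$ and $A'_\ell(S)$ is below $P^{-500}$. Hence also $|f(S)-f'(S)|\le\varepsilon/100$. Proposition 1(a) now applies to the outer run. Averaging over the inner runs gives $(\varepsilon/2,\ 1/P+2e^{-P})$-differential privacy, which suffices.

**Step 2. Reference scores.** Put $G_j=\bar\mu_j/\tau$. Let $R_\ell$ be the function of Lemma 4 with $q=q_\ell$, $a=a_\ell$ and $N=Bk\log(ed)$. Define

$$
g_\ell^*(U)=\theta_\ell\sum_{j\in U}(h_\ell-G_j)+\kappa_\ell R_\ell(U),\qquad
\Psi_\ell(S)=\log\sum_{U\subseteq S\cap[d]}e^{g_\ell^*(U)},
$$

and $f^*(S)=B|S\cap[d]|-\sum_\ell\Psi_\ell(S)$. By (3.1), $g_\ell^*(U)=g_\ell(U)$ whenever $|U|\le q_\ell$.

With probability at least $1-\xi/2$, Lemma 4 holds for every $\ell\le\ell^*$ and $\|\bar\mu-\mu\|_\infty\le\tau/2$. The last assertion is the sub-Gaussian tail bound, since $n\tau^2\ge B^4\log(ed)$. Fix such a sample.

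Since $2^{99\ell}\le C\log^{9/2}(ed)$, condition (3.2) yields
$$\frac{\omega_\ell}{nr}=e^{-cB^24^\ell}+\frac{Bk\log(ed)}{nr}\le CB^{-3}2^{-99\ell}.$$
Also $\kappa_\ell a_\ell=\theta_\ell\sqrt{q_\ell k}/(nr)$ and $k/q_\ell\le2^{50\ell}$. Consequently

$$
[g_\ell^*]_k\le C\theta_\ell\Big(\frac k{q_\ell}\Big)^{3/2}\frac{\omega_\ell}{nr}\le\frac{2^{-\ell}}B,\qquad
\Omega_\ell:=\max_U|\kappa_\ell R_\ell(U)|\le\frac{2^{-\ell}q_\ell}B.\tag{6.1}
$$

The heights are linear in the indicator vector. Thus (6.1) and Fact 1 give (U2) for every inner run with reference score $g^*_\ell$. Lemma 3 bounds the relevant submatrices of $\nabla^2f^*$ by $C/B$, since rows indexed by dummies vanish. Lemma 2 then gives (U2) for the outer run.

Condition (U1) holds for both kinds of run. Indeed, all reference scores are at most $n^2$, each graph has at most $(2d)^k$ vertices, and every non-root vertex has height at least $1/k$.

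We will use two properties of $\Psi_\ell$. It is nondecreasing in $S\cap[d]$, and

$$
\Big|\Psi_\ell(S)-\sum_{j\in S\cap[d]}\log\big(1+e^{\theta_\ell(h_\ell-G_j)}\big)\Big|\le\Omega_\ell.\tag{6.2}
$$

**Step 3. Few weak coordinates are selected.** For $\ell\ge-1$ let $D_\ell=\{j\in[d]:G_j\le1+3\cdot2^{-\ell}\}$. For $\ell\ge0$,

$$
\theta_\ell(h_\ell-G_j)\ge2B\,2^{22\ell}\ \ (j\in D_\ell),\qquad
\theta_\ell(h_\ell-G_j)\le-2B\,2^{22\ell}\ \ (j\notin D_{\ell-1}).\tag{6.3}
$$

Let $\pi$ be any of the outer reference distributions $\pi_l$. We claim that, for $0\le\ell\le\ell^*$ and every integer $u\ge q_{\ell+1}/5$,

$$
\pi\big(|S\cap D_\ell|>2(u-1)\big)\le2e^{-Bu/2}.\tag{6.4}
$$

Let $D\subseteq D_\ell$. If $S$ contains $u$ elements of $D$, it omits at least $u$ dummies, and we can exchange the former for the latter. This lowers the height and increases none of the penalties $\Psi_{\ell'}$. By (6.2) and (6.3) at scale $\ell$ alone, it raises $f^*$ by at least $B2^{22\ell}u-2\Omega_\ell$. For fixed exchanged sets the map is injective, so

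$$
\pi(|S\cap D|\ge u)\le\binom{|D|}u\binom ku\exp\big(-B2^{22\ell}u+2\Omega_\ell\big).\tag{6.5}
$$

Since $q_{\ell^*}\le q_\ell\le2^{50}q_{\ell+1}$, (6.1) gives $\Omega_\ell,\Omega_{\ell^*}\le u$. Split $D_\ell$ into two parts.

- The part with $G_j>1$ has at most $4k$ elements, because there $\mu_j>\tau/2$ and $\|\mu\|^2\le k\tau^2$. The product of binomials in (6.5) is then at most $e^{C(\ell+1)u}$.
- The part with $G_j\le1$ lies in $D_{\ell^*}$. Apply (6.5) at scale $\ell^*$, where $2^{22\ell^*}\ge\log(ed)$, and bound the binomials by $d^{2u}$.

In both cases the probability is at most $e^{-Bu/2}$. This proves (6.4).

**Step 4. The computed scores agree with the reference scores.** Call $S$ *regular* if $|S\cap D_{\ell-1}|\le q_\ell/2$ for every $\ell\le\ell^*$ with $q_\ell<k$. For such $\ell$ we have $\ell\ge1$ and $q_\ell\ge10^5\log P$. Apply (6.4) at scale $\ell-1$ with $u=\lceil q_\ell/5\rceil$. It shows that, with $\pi$-probability at least $1-P^{-100}$, the set $S$ and all its neighbors are regular.

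We verify (U3) for the inner runs at a regular $S$. If $q_\ell=k$, then $g_\ell=g_\ell^*$ on the whole inner cube. Otherwise, any $U\subseteq S\cap[d]$ with $|U|\ge q_\ell$ has $u=\lceil q_\ell/2\rceil$ elements outside $D_{\ell-1}$. Delete them and use (6.3). At every inner level, the reference probability of $\{|U|\ge q_\ell\}$ is then at most

$$
\binom ku\exp\big(-2B2^{22\ell}u+2\Omega_\ell\big)\le e^{-u}\le(P^{100})^{-90}.
$$

Outside this event, $g_\ell=g_\ell^*$ at $U$ and all its neighbors.

By Proposition 1(c), each regular $S$ therefore satisfies $F(S)=0$ and $|f(S)-f^*(S)|\le P^{-99}$ with probability at least $1-P^{-99}$. A union bound over neighbors gives (U3) for the outer run. Hence the law of its output $X$ is within $1/P$ of $\pi_P\propto e^{f^*}$.

**Step 5. Few strong coordinates are missed.** Let $J=\{j:\mu_j\ge8\tau\}$. Then $|J|\le k/64$ and $J\cap D_{-1}=\emptyset$. At most $k/12$ coordinates lie outside $D_0$, since they have $\mu_j>3.5\tau$.

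Apply (6.4) with $\ell=0$ and $u=\lceil k/4\rceil$. Except with probability $2e^{-B/2}$, we have $|S\cap D_0|<k/2$, and so $S$ contains at least $|J|$ dummies.

Now let $u=\lceil k/B\rceil$, and suppose such an $S$ misses $u$ elements of $J$. Exchange $u$ of its dummies for them. By (6.1)–(6.3), this raises $f^*$ by at least
$$(B-1)u-2\sum_\ell\Omega_\ell\ge(B-5)u .$$
The $\pi_P$-probability of such sets is thus at most
$$\binom ku^2e^{-(B-5)u}\le\big((eB)^2e^{5-B}\big)^u\le e^{-B/2}.$$

The total failure probability is at most $\xi/2+1/P+3e^{-B/2}\le\xi$. ∎

### 6.3 Proof of Theorems 1 and 2

**Sample size, privacy and time.** If $T=0$, the output is $0$ and both theorems are immediate. Otherwise $\rho_T^2\ge C_0/n$, so $\xi_t\ge n^{-3/2}$, and $P=\lceil e^{12L}\rceil$ is admissible in every call.

For Theorem 1 put $\mathcal A=d$ and $\mathcal B=d/\varepsilon$. For Theorem 2 put
$$\mathcal A=s\log(ed),\qquad \mathcal B=\frac{s+\sqrt sL^2}\varepsilon+s\log^{11/2}(ed).$$
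In both cases $\mathcal R\asymp\mathcal A/n+\mathcal B^2/n^2$.

Since $\sum_i(i+1)^82^{-i}<\infty$, Propositions 2 and 3 show that round $t$ needs at most $C(1+T-t)^4(\mathcal A/\rho_t^2+\mathcal B/\rho_t)$ records. The sum over $t$ is at most $C(\mathcal A/\rho_T^2+\mathcal B/\rho_T)$, which is at most $n$ for large $C_0$. The batches can be fixed in advance and are disjoint, so the algorithm is private. Its expected running time is $\mathrm{poly}(P)$.

**One round.** Condition on the past, and suppose $\|\beta^t-\beta^*\|\le\rho_t$. By Lemma 1, all calls in round $t$ succeed with probability at least $1-\xi_t$. Assume they do, and let $S^*=\mathrm{supp}(\beta^*)$.

If screening is used, put $\tau_i=8r/\sqrt{k_i}$. The last of these thresholds exceeds $\|\mu\|_\infty$. Fewer than $2k_i/B_i$ coordinates with $\tau_i\le|\mu_j|<2\tau_i$ are missed. Therefore

$$
\|\mu_{S^*\setminus S}\|^2\le s\tau_0^2+\sum_i\frac{512r^2}{B_i}\le\eta^2r^2 .
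$$

The same bound is trivial if $S=[d]$.

Let $v=\beta^t+2K\hat\mu$. Both $\beta^t$ and $\beta^*$ are supported in $S\cup S^*$, so Lemma 1 gives

$$
\|v-\beta^*\|\le\big\|\big((I-\Sigma)(\beta^t-\beta^*)\big)_{S\cup S^*}\big\|+2K\|\mu_{S^*\setminus S}\|+2K\|\hat\mu-\mu_S\|\le(1-2\eta)\rho_t .
$$

Let $\tilde v$ keep the $s'$ largest coordinates of $v$. If $s'=d$, then $\tilde v=v$. Otherwise put $J=\mathrm{supp}(\tilde v)\cup S^*$. Lemma 1 of [16] gives $\|\tilde v-v_J\|^2\le(s/s')\|\beta^*-v_J\|^2$. In either case $\|\tilde v-\beta^*\|\le(1+\eta)\|v-\beta^*\|$. Projection onto the ball does not increase this distance, so $\|\beta^{t+1}-\beta^*\|\le\rho_{t+1}$.

**Risk.** The iterate $\beta^{t+1}$ is a nearest point to $v$ in $\Theta_{s'}$, a set that contains $\beta^t$. Hence $\|\beta^{t+1}-\beta^t\|\le2\|v-\beta^t\|\le2\rho_t$, whether or not the calls succeed. If the first failure occurs in round $t$, the final error is therefore at most $C\rho_t$. It follows that

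$$
\mathbb E\|\hat\beta-\beta^*\|^2\le\rho_T^2+C\sum_{t<T}\xi_t\rho_t^2
=\rho_T^2\Big(1+C\sum_{t<T}(1-\eta)^{T-t}\Big)\lesssim\min\{1,\mathcal R\}.\qquad\blacksquare
$$

## A Omitted Proofs in Sections 3 and 6

### A.1 Proof of Proposition 1

There are at most $2P^{61}$ walks, each taking at most $1/\lambda$ steps in expectation. This gives the bound on the number of steps.

**Excursion identities.** Fix a stage $t$. Without killing, the walk is reversible with respect to $W$, and $W(o,0)=1$. The *conductance* of an edge is the weight of one endpoint times the transition probability to the other. Let $\mathcal E$ be the corresponding Dirichlet form, write $\mathcal E(g)=\mathcal E(g,g)$, and put $Q(g,g')=\mathcal E(g,g')+\lambda\sum Wgg'$.

Let $h(u)$ be the probability that a walk from $u$ reaches $(o,0)$ before it is killed, with $h(o,0)=1$. First-step analysis gives

$$
Q(h,g)=0\quad\text{whenever }g(o,0)=0.\tag{A.1}
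$$

By reversing paths, an excursion visits $u$ an expected $W(u)h(u)$ times. With the Markov property, this shows that $\hat m_t$ and $\hat b_t$ are unbiased for

$$
m=\sum_xW(x,t)h(x,t),\qquad b=\sum Wh(1-h)=\mathcal E(h)/\lambda .
$$

The last equality is (A.1) with $g=1-h$. Decomposing a walk into excursions also shows that its state at death has law proportional to $Wh$.

Call a run *accurate* if $|\hat m_t-m|\le P^{-8}$ and $|\hat b_t-b|\le P^{-8}$ at every executed stage. Excursion lengths have sub-exponential norm at most $CP^{20}$. By Bernstein's inequality, a run is inaccurate with probability at most $4(P+1)e^{-cP^4}\le e^{-P}$.

**Lemma 5.** *Suppose the weights and conductances of two such walks agree within a factor $e^\gamma$, where $\gamma\le1/10$. Then $e^{-7\gamma}b\le b'\le e^{7\gamma}b$ and $\sum W|h-h'|\le4b$.*

*Proof.* Let $g=h'-h$. Applying (A.1) to both walks,
$$
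Q'(g,g)=(Q-Q')(h,g)\le(e^\gamma-1)\Big(\sqrt{\mathcal E(h)\mathcal E(g)}+\lambda\sum Wh|g|\Big).
$$
Applying (A.1) to $|g|$ gives $\lambda\sum Wh|g|=-\mathcal E(h,|g|)\le\sqrt{\mathcal E(h)\mathcal E(g)}$. Since $Q(g,g)\le e^\gamma Q'(g,g)$, we obtain $Q(g,g)\le9\gamma^2\mathcal E(h)$.

Hence $\mathcal E'(h')\le e^\gamma(1+3\gamma)^2\mathcal E(h)$. By symmetry, this proves the first claim. It also follows that $\sum Wg^2\le9\gamma^2b$. The second claim follows on summing
$$|h-h'|\le h(1-h')+h'(1-h)=g^2+h(1-h)+h'(1-h')$$
against $W$. ∎

**Proof of (a) and (b).** In both runs, forbid moves to positions where $\max(F,F')=H$. Both frictions are at least $H-1$ there. So each step makes such a move with probability at most $e^{1-H}$, and the prohibition changes each run with probability at most $P^{-2}$. In (b) it changes nothing. We may now assume $|f-f'|\le\kappa$ throughout.

Fix two accurate runs. Suppose both reach stage $t$ with $|\log(p_l'/p_l)|\le2\kappa$ for $l\le t$. Lemma 5 applies with $\gamma=5\kappa$. Together with accuracy, it shows that the numerators of $A_t$ and $A'_t$ agree within a factor $e^{38\kappa}$.

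Suppose one run, say the first, does not abort at this stage. Then $\hat m_t\ge P^{-4}$ and $b\le P^{-3}\hat m_t$. Put $\tilde m=\sum_xW(x,t)h'(x,t)$. We have

$$
|\tilde m-\hat m_t|\le4b+P^{-8}\le5P^{-3}\hat m_t,\qquad
e^{-\kappa}\le\frac{m'/p_t'}{\tilde m/p_t}\le e^\kappa .
$$

In particular $m'\ge P^{-4}/2$, so $\hat m'_t$ has relative error at most $2P^{-4}$. It follows that
$$|\log(p_{t+1}'/p_{t+1})|\le\kappa+7P^{-3}\le2\kappa,$$
which continues the induction. It also follows that $|\log(\hat m'_t/\hat m_t)|\le4\kappa$ and $|\log(A_t'/A_t)|\le42\kappa$.

If some run aborts, consider the first stage at which this happens. The last bound shows that both $A$ and $A'$ lie in $[e^{-42\kappa}P^{-3},P^{-3}]$. If neither aborts, then $|\log(A'/A)|\le42\kappa$ and $|\hat\Phi-\hat\Phi'|\le2\kappa$. This proves (b).

For (a), if some run aborts, both output $o$ with probability at least $1-2P^{-2}$. Suppose neither aborts. The probabilities of running the walks in Step 3 agree within $e^{42\kappa}$, and so do their complements. Since $\sum Wh\le1+P^{20}$, each walk dies at level $P$ with probability at least $P^{-24}/4$. So some walk does, except with probability $e^{-P/4}$. Its position has law $\vartheta\propto W(\cdot,P)h(\cdot,P)$, and

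$$
\vartheta(E)\le\frac{\sum_{x\in E}W(x,P)h'(x,P)+4b}m\le e^{3\kappa}\vartheta'(E)+5P^{-3}.
$$

Average over the two runs and add the exceptional probabilities. This gives $\mathbb P(X\in E)\le e^{45\kappa}\mathbb P(X'\in E)+CP^{-2}$, which proves (a).

**Proof of (c).** First consider an accurate run with inputs $(f^*,0)$. We show by induction that the level masses $M_l=p_l\sum_xw_l^*(x)$ lie in $[1/2,3]$. For $l=0$ this is (U1). Assume it for $l\le t$.

Let $\varphi(o,0)=0$, and let $\bar\varphi_l$ and $V_l$ be the mean and variance of $\varphi(\cdot,l)$ under $\pi_l$. By (U2), $\sum_lV_l\le2P^2\mathcal E(\varphi)$. By (U1), $\bar\varphi_0^2\le3V_0$. Since $\pi_{l+1}\ge\pi_l/e$,

$$
(\bar\varphi_{l+1}-\bar\varphi_l)^2\le9\Big(V_l+V_{l+1}+\sum_x\min\{\pi_l(x),\pi_{l+1}(x)\}\big(\varphi(x,l+1)-\varphi(x,l)\big)^2\Big).
$$

The last sums total at most $2P\mathcal E(\varphi)$ over $l$. Cauchy–Schwarz gives $\bar\varphi_l^2\le CP^3\mathcal E(\varphi)$, and therefore $\sum W\varphi^2\le CP^4\mathcal E(\varphi)$.

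Take $\varphi=1-h$ and put $u=\sum W(1-h)\ge b$. Then $u^2\le CP^5\lambda b\le CP^5\lambda u$, so $b\le u\le P^{-14}$. Thus $|\hat m_t-M_t|\le2P^{-8}$ and $A_t\le3P^{-7}$. Also $M_{t+1}$ lies between $M_t/\hat m_t$ and $eM_t/\hat m_t$, which completes the induction.

It follows that $\hat\Phi$ has error at most $CP^{-8}$, and that the law of $X$ is within $CP^{-2}$ of $\pi_P$.

Finally, drive the actual run and this reference run by the same random numbers. The measure $W$ is invariant and dominates the initial point mass. So, as long as earlier stages were accurate, a reference walk is at $(x,l)$ after any given number of steps with probability at most $W(x,l)\le3\pi_l(x)$. By (U3), each step separates the two runs with probability at most $CP^{-89}$. Killing is independent of the moves, so the runs ever separate with probability at most $CP^{-8}$. ∎

### A.2 Proofs of Lemmas 2–4

The operator norm is submultiplicative for entrywise products. Hence, if $\|M\|\le1/2$, applying $t\mapsto e^t-1$ or $t\mapsto\log(1+t)$ to each entry of $M$ gives a matrix of norm at most $2\|M\|$.

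**Proof of Lemma 2.** For $|T|=i\le k-2$, the *link* of $T$ is the complete graph on $V\setminus T$ with edge weights $\pi(S\supseteq T\cup\{j,j'\})$. Let $\gamma_i\ge0$ bound the second eigenvalue of the random walk on all these links. We use two published results.

- If $\gamma_i\le1/2$, one may take $\gamma_{i-1}=\gamma_i/(1-\gamma_i)$ [22].
- The down-up walk deletes a uniformly chosen element and resamples from $\pi$ given the rest. Its spectral gap is at least $k^{-1}\prod_{i=0}^{k-2}(1-\gamma_i)$ [1].

Fix $|T|=k-2$. The link weights are proportional to $r_jr_{j'}(1+E_{jj'})$ for $j\ne j'$, where $r_j\propto e^{\Delta_jg(T)}$, $\sum_jr_j=1$ and $E_{jj'}=e^{\Delta_j\Delta_{j'}g(T)}-1$. Principal submatrices of $E$ of order at most $2k$ have norm at most $1/16$. Splitting a vector $z$ into blocks of $k$ coordinates in decreasing order of magnitude gives

$$
|z^\top Ez|\le\tfrac1{16}\big(\|z\|+\|z\|_1/\sqrt k\big)^2.
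$$

Let $d_j$ be the weighted degrees. Except for one index with the largest $r_j$, we have $r_j\le1/2$ and hence $d_j\ge r_j/4$. For a function $\varphi$, put $z_j=r_j\varphi_j$ and $D^2=\sum_jd_j\varphi_j^2$. Then $\|z\|_1\le\|z\|+2D$. On the hyperplane $\sum_jz_j=0$,

$$
\sum_{j\ne j'}z_jz_{j'}(1+E_{jj'})=-\|z\|^2+z^\top Ez\le\frac{D^2}{2k}.
$$

By the Courant–Fischer theorem we may take $\gamma_{k-2}=1/(2k)$, and then $\gamma_i=1/(k+2+i)$. So the down-up walk has gap at least $1/(2k)$. Its conductance on an edge $\{S,S'\}$ is at most $k^{-1}\min\{\pi(S),\pi(S')\}$, which proves the lemma. ∎

**Proof of Lemma 3.** Write $\gamma=[g]_k$, and let $J$ be the index set of the submatrix. Draw $U\subseteq T$ with probability proportional to $e^{g(U)}$. For $j\in J$ put

$$
Z_j=\mathbb E\big(1+e^{\Delta_jg(U)}\big),\qquad Y_j=\frac{1+e^{\Delta_jg(U)}}{Z_j},\qquad Y_j'=\frac{e^{\Delta_jg(U)}}{Z_j}\le Y_j .
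$$

Expanding the four partition functions gives, for $j\ne j'$,

$$
e^{\Delta_j\Delta_{j'}\Psi(T)}-1=\mathrm{Cov}(Y_j,Y_{j'})+\mathbb E\Big[Y_j'Y_{j'}'\big(e^{\Delta_j\Delta_{j'}g(U)}-1\big)\Big].\tag{A.2}
$$

Flipping the membership of $i\in T$ changes $Y_j$ by $Y_j'(e^{\pm\Delta_i\Delta_jg(U)}-1)$, with a sign that does not depend on $j$. Since $|T\cup J|\le3k$, Fact 1 yields

$$
\mathrm{Var}\Big(\sum_jz_jY_j\Big)\le C\gamma^2\sum_jz_j^2\,\mathbb EY_j^2 .
$$

Taking $z$ to be a coordinate vector and using $\mathbb EY_j=1$ gives $\mathbb EY_j^2\le2$. So the covariance matrix has norm at most $C\gamma^2$, with or without its diagonal. The second matrix in (A.2) has quadratic form at most $2\gamma\sum_jz_j^2\mathbb EY_j^2\le4\gamma\|z\|^2$ in absolute value. Taking entrywise logarithms completes the proof. ∎

**Proof of Lemma 4.** Put $\alpha=a/\sqrt q$. Because of the cutoff, only sets with $|U|\le4q$ matter. Fix such a set, an index set with $|J|\le3k$, and a unit vector $z\in\mathbb R^J$. For one record, write $t=\alpha\langle x,1_U\rangle$, $y=\alpha x_J$ and $g(U')=\varrho(\alpha\langle x,1_{U'}\rangle)$. Define

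$$
X_0=g(U),\qquad X_1=\sum_jz_j\Delta_jg(U),\qquad X_2=z^\top\nabla^2g(U)z .
$$

*One record.* Let $\sigma_j=-1$ for $j\in U$ and $\sigma_j=1$ otherwise. Then $\Delta_jg(U)=y_j\int_0^1\varrho'(t+\sigma_jy_jv)\,dv$. For $j\ne j'$,

$$
\Delta_j\Delta_{j'}g(U)=y_jy_{j'}\int_0^1\!\!\int_0^1\varrho''(t+\sigma_jy_jv+\sigma_{j'}y_{j'}v')\,dv\,dv' .
$$

The first four derivatives of $\varrho$ are bounded. In particular,
$$\varrho''(t+u+u')=\varrho''(t+u)+\varrho''(t+u')-\varrho''(t)+O(|uu'|).$$
With $Y=|\langle z,y\rangle|+\sum_j|z_j|y_j^2$, it follows that

$$
|X_0|\le|t|,\qquad|X_1|\le CY,\qquad|X_2|\le C\min\Big\{\|y\|^2,\ Y^2+\sum_jz_j^2y_j^2\Big\}.
$$

Since $(\sum_j|z_j|y_j^2)^2\le\|y\|^2\sum_jz_j^2y_j^2$, the last bound implies

$$
|X_2|\le C\Big(\langle z,y\rangle^2+\frac kq\sum_jz_j^2y_j^2+\|y\|^2\,1\{\|y\|^2>k/q\}\Big).
$$

For $u^2\ge k/q$, a net argument gives $\mathbb P(\|y\|>u)\le2\cdot5^{3k}e^{-u^2/(4\alpha^2)}\le2e^{-u^2/(8\alpha^2)}$. The sub-exponential norms of $X_0,X_1,X_2$ are therefore at most

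$$
K_0=Ca,\qquad K_1=C\alpha\sqrt{k/q},\qquad K_2=C\alpha^2k/q .
$$

All three variables vanish unless $|t|>1/2$ or $\|y\|_\infty>1/4$. Since $q\ge\log(ek)$, this event has probability at most $Cp^4$, where $p=e^{-c/a^2}$.

*Summing over records.* Let $X$ be any $X_i/K_i$. Cauchy–Schwarz gives $\mathbb EX^2e^{|X|/4}\le Cp^2$. As $X$ is a function of $x$, also $|\mathbb E\zeta X|\le Crp$. Hence, for $|v|\le1/4$,
$$\mathbb Ee^{v\zeta X}\le\exp(C|v|rp+Cv^2p^2).$$
So the sum of $\zeta X$ over the records is at most $C(nrp+p\sqrt{nu}+u)$ in absolute value, with probability at least $1-2e^{-u}$.

There are at most $e^{CN}$ choices of $U$, $J$ and $z$ in a $1/4$-net. Take $u=C'N$ and use $N\le nr^2$. Let $R^0$ denote $R$ without the cutoff. With probability at least $1-e^{-N}$, uniformly in $U$ and $J$,

$$
|R^0(U)|\le Ca\omega,\qquad\|(\Delta_jR^0(U))_{j\in J}\|\le C\alpha\omega\sqrt{k/q},\qquad\|\nabla^2R^0(U)_{JJ}\|\le C\alpha^2\omega k/q .
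$$

*The cutoff.* By the discrete product rule, for $j\ne j'$ the entry $\Delta_j\Delta_{j'}R(U)$ is a linear combination of $\Delta_j\Delta_{j'}R^0$, $\Delta_jR^0$, $\Delta_{j'}R^0$ and $R^0$, all evaluated at $U$. The coefficients are $O(1)$, $O(1/q)$, $O(1/q)$ and $O(1/q^2)$. They are constant on each of the four blocks determined by membership of $j$ and $j'$ in $U$. Removing a diagonal at most doubles a norm, so

$$
\|\nabla^2R(U)_{JJ}\|\le C\omega\Big(\frac{\alpha^2k}q+\frac{\sqrt k}q\,\alpha\sqrt{\frac kq}+\frac{ka}{q^2}\Big)\le\frac{Ca\omega k}{q^2}.\qquad\blacksquare
$$

### A.3 Proofs of Proposition 2 and Lemma 1

**Proof of Proposition 2.** For fixed $u_1,\dots,u_N$, replacing a record changes $f$ by at most $4N/(nr)\le\varepsilon/100$. Privacy follows from Proposition 1(a).

Let $\Gamma$ be the matrix with rows $u_j$. With probability at least $1-e^{-N/2}$, we have $\|\Gamma\|\le3\sqrt N$. Given such a $\Gamma$, the pairs $(\zeta_i,\Gamma x_i/(3\sqrt N))$ form an $r$-sample in $\mathbb R^N$.

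Apply Lemma 4 to this sample with $q=k=N$ and $a=3\gamma$, so that the cutoff is inactive. For small $\gamma$ and large $C_\eta$, we have $\omega\le\gamma^2nr$. Put $g=\gamma\bar\mu/r$. With probability at least $1-\xi/2$,

$$
\max_U\Big|f(U)-\sum_{j\in U}\langle g,u_j\rangle\Big|\le C\gamma^3N,\qquad[f]_N\le C\gamma^3,\qquad\|\bar\mu-\mu\|\le\gamma r .\tag{A.3}
$$

The last inequality is sub-Gaussian concentration.

On this event Proposition 1(c) applies with $f^*=f$. Indeed, (U1) follows from $|f|\le n$, (U2) from Fact 1, and (U3) is trivial. Moreover $\pi_P\le e^{C\gamma^3N}\pi^0$, where $\pi^0$ includes each $j$ independently with probability $\mathrm{sig}(\langle g,u_j\rangle)$ and $\mathrm{sig}(t)=1/(1+e^{-t})$.

Now condition only on the data, draw $\Gamma$, and draw $U\sim\pi^0$. The vectors $u_j1\{j\in U\}$ are i.i.d. and sub-Gaussian. By Stein's lemma their mean is
$$\bar v=g\,\mathbb E\,\mathrm{sig}'(\langle g,u_1\rangle),\qquad\text{so}\qquad\|\bar v-g/4\|\le\|g\|^3 .$$
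A net argument bounds the probability of $\|v(U)-\bar v\|>C'\gamma^{3/2}$ by $5^de^{-cC'^2\gamma^3N}$. For large $C'$, this is at most $\xi/4$ even after multiplication by $e^{C\gamma^3N}$.

Thus, with probability at least $1-\xi$, both (A.3) and $\|v(X)-g/4\|\le C\gamma^{3/2}$ hold. Then $\|\hat\mu-\mu\|\le Cr\sqrt\gamma$, which is at most $\eta r$ for small $\gamma$. ∎

**Proof of Lemma 1.** The derivative $\nu'(u)=\mathrm{Cov}_u(\tanh y,y)/c(\sigma)$ is continuous. Since $\tanh$ is strictly increasing and $1$-Lipschitz, $0<\nu'\le\psi''\le K$.

Let $\bar\nu(x)$ be the average of $\nu'$ between $x^\top\beta$ and $x^\top\beta^*$. The residual has conditional mean $\bar\nu(x)\,x^\top(\beta^*-\beta)/(2K^3)$. Because $\mathbb Exx^\top\preceq K^2I$, its $L^2$ norm is at most $\rho/(2K)$. The stated identity holds with $\Sigma=K^{-3}\mathbb E[\bar\nu(x)xx^\top]\preceq I$.

By (D) and Cauchy–Schwarz, there is a constant $M$ such that the event $\max(|x^\top\beta|,|x^\top\beta^*|)>M$ contributes at most $1/(2K^2)$ to $\mathbb E\langle x,u\rangle^2$, for every unit $u$. Hence $\Sigma\succeq(2K^5)^{-1}\big(\min_{[-M,M]}\nu'\big)I$. ∎

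## B Omitted Proofs in Section 4

**Proof of Theorem 3.** The Kullback–Leibler divergence between the laws of the sample at $\beta$ and $\beta'$ is at most $Cn\|\beta-\beta'\|^2$. The usual sparse packing argument [26, Chapter 15] therefore gives the non-private bound $c\min\{1,s\log(ed/s)/n\}$.

For the privacy term, let $\rho=c\min\{1,s/(n\varepsilon)\}$ and $a=\rho/\sqrt s$. Draw the first $s$ coordinates of $\beta$ independently from the density $a^{-1}\cos^2(\pi t/(2a))$ on $[-a,a]$, and set the rest to zero. This density has Fisher information $\pi^2/a^2$. Project a private estimator $M$ onto the support of the prior, and let $\mathcal V$ be its Bayes risk.

Let $S_i=(y_i-\psi'(x_i^\top\beta))(x_i)_{[s]}/c(\sigma)$ and $A_i=\langle M-\beta,S_i\rangle$. Differentiating under the integral gives $\sum_i\mathbb E_\beta A_i=\sum_{j\le s}\partial_j\mathbb E_\beta M_j$. Integration by parts against the prior and Cauchy–Schwarz then give

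$$
\sum_i\mathbb EA_i\ge s\big(1-\pi\sqrt{\mathcal V}/\rho\big).\tag{B.1}
$$

Define $A_i'$ like $A_i$, but run $M$ with the $i$th record replaced by an independent copy. Then $\mathbb E_\beta A_i'=0$ and $\mathbb E_\beta|A_i'|\le C\rho$. Both $|A_i|$ and $|A'_i|$ are at most $2\rho\|S_i\|$. By (D) and (G), this bound has sub-exponential norm at most $C\rho\sqrt s$.

Apply the privacy inequality to the upper and lower tails and integrate:

$$
\mathbb E_\beta A_i\le\sinh(\varepsilon)\,\mathbb E_\beta|A_i'|+2\int_0^\infty\min\{\delta,\mathbb P(2\rho\|S_i\|>t)\}\,dt
\le C\rho\big(\varepsilon+\sqrt s\,\delta\log(e/\delta)\big).
$$

The sum over $i$ is at most $C\rho(n\varepsilon+\sqrt s)$, which is at most $s/2$ when the constant in $\rho$ is small. Comparison with (B.1) gives $\mathcal V\ge\rho^2/(4\pi^2)$. The maximum risk is at least the Bayes risk, and combining the two lower bounds proves the theorem. ∎
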